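# On the Complexity of Learning Maxima of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a concept class is learnable on-line with a bounded number of mistakes, then unions of $k$ concepts are learnable with $O(k\log k)$ mistakes. Real-valued functions have no such closure property: Auer, Long, Maass and Woeginger showed that the maximum of two functions from a learnable class may be unlearnable. We ask how the optimal mistake bound $L(k)$ for the maximum of $k$ functions from an arbitrary class can depend on $k$.

We show that two functions decide learnability. If $L(2)$ is finite, then $L(k)\le(\frac12+o(1))\,L(2)\,k^2\log_2k$. This bound is optimal, including the constant $\frac12$. For piecewise maxima the optimal bound is $O(kL(2))$.

Furthermore, there is a gap in the possible rates of growth. Either $L(k)=O(k^{2-\varepsilon})$ for some $\varepsilon>0$, or $L(k)\ge\lfloor k^2/4\rfloor$ for all $k$. The constant $\frac14$ is optimal, and every rate $k^\alpha$ with $1\le\alpha\le2$ occurs.

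Finally, for the absolute and the quadratic loss, no finite number of functions decides learnability.

**Keywords:** On-line learning, mistake bounds, function learning, Littlestone dimension, closure properties

## 1. Introduction

We consider on-line learning of functions with a linearly ordered range. The learner proposes hypotheses, and each incorrect hypothesis is answered by a counterexample together with the correct value. The least number of counterexamples that a learner can guarantee for a class $\mathcal F$ is denoted by $\text{LC-ARB}(\mathcal F)$. It is the optimal mistake bound in the sense of Littlestone (1988). It is also known as the multiclass Littlestone dimension (Daniely, Sabato, Ben-David and Shalev-Shwartz, 2015).

Let $\mathcal F_k^{\max}$ be the class of pointwise maxima of $k$ functions from $\mathcal F$, and put
$$L(k)=\text{LC-ARB}(\mathcal F_k^{\max}).$$
For $\{0,1\}$-valued functions, Alon, Beimel, Moran and Stemmer (2020) bounded $L(k)$ in terms of $k$ and $L(1)$. Ghazi, Golowich, Kumar and Manurangsi (2021) improved the bound to $O(L(1)\,k\log k)$. Their argument guesses the values of all $k$ functions, and it breaks down for an infinite range.

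This failure is unavoidable. Auer, Long, Maass and Woeginger (1995) exhibited a class of piecewise linear functions with $L(1)=2$ and $L(2)=\infty$. They therefore introduced a sufficient condition. Call $\mathcal F$ *$d$-defined* if any two of its members agree on at most $d$ points. For such classes they proved $L(k)=O(dk^2)$, and a bound $O(dk)$ for maxima in which each function is used on a single interval. We know of no earlier characterization of the classes whose maxima are learnable, and of no earlier study of the growth rates that are possible for an infinite range.

In Section 2 we attach indices to the binary adversary trees of Auer et al. Since a node has only two outgoing edges, it involves only two of the $k$ functions. Thus every path defines a graph on these functions, and our bounds on $L(k)$ come from this graph.

In Section 3 we prove that all $L(k)$ are finite if and only if $L(2)$ is finite, and that then $L(k)\le(\frac12+o(1))L(2)k^2\log_2k$. We also extend the linear bound for piecewise maxima from $d$-defined classes to all classes with finite $L(2)$.

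In Section 4 we show that a single inequality $L(t)<\lfloor t^2/4\rfloor$ forces $L(k)=O(k^{2-\varepsilon})$. For example, no class has $L(k)=\Theta(k^2/\log k)$ or $L(k)\sim k^2/5$. This divides all function classes into four types.

In Section 5 we show that these results are sharp. In particular, maxima of real-valued functions can be learnable and still cost a factor of order $k$ more than is possible for concepts. In Section 6 we show that it matters that mistakes are counted rather than weighted by their size.

All our bounds concern the number or size of mistakes. We make no claims about computation time.

## 2. Adversary Trees with Indices

Let $X$ be a set, $Y$ a linearly ordered set, and $\mathcal G\subseteq Y^X$ nonempty. In a learning process the environment fixes a target $T\in\mathcal G$. In each round a deterministic learner proposes an arbitrary $h:X\to Y$. Unless $h=T$, it receives a counterexample $\langle x,T(x)\rangle$ with $h(x)\ne T(x)$.

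We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The functions in a maximum need not be distinct, so $L$ is nondecreasing.

An *adversary tree* for $\mathcal G$ is a complete binary tree with the following labels. Each inner node $\nu$ carries a point $x_\nu\in X$, and its two outgoing edges carry different values from $Y$. For each path from the root to a leaf, some member of $\mathcal G$ takes the values on the path at the corresponding points.

**LEMMA 1** (Auer et al., 1995, Theorem 1 and Lemma 2). *$\text{LC-ARB}(\mathcal G)$ is the supremum of the depths of the adversary trees for $\mathcal G$. If it is finite, then for each $x$ there is at most one $y$ such that $\{g\in\mathcal G:g(x)=y\}$ is nonempty and has the same value of LC-ARB as $\mathcal G$.*

It is convenient to give the learner some help and to remove this help afterwards. A *learner with $q$ hints* receives with each counterexample one of $q$ fixed symbols. The symbol is chosen by a helper who knows the target and the history.

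The next lemma is of a standard kind. Simulations of hidden information go back to Auer and Long (1994). The encoding by positions of mistakes is that of Ben-David, Pál and Shalev-Shwartz (2009), which Hanneke, Moran, Raman, Subedi and Tewari (2023) adapted to infinite ranges.

**LEMMA 2** *Assume that a learner with $q$ hints learns $\mathcal G$ from at most $M$ counterexamples. Then $\text{LC-ARB}(\mathcal G)\le2.41\,M\log(2q)$. Moreover $\text{LC-ARB}(\mathcal G)\le(1+o(1))M\log q$ as $q\to\infty$.*

**Proof:** Take an adversary tree of depth $m$, and fix a consistent target for each leaf. Follow the path to a leaf while running the learner. At each node, call an edge *expected* if its label is the value of the current hypothesis. If there is no such edge, call the left edge expected. Whenever the path takes the other edge we have a counterexample, which we pass to the learner with its hint.

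The depths at which this happens, together with the hints, determine the leaf. Hence for $0<z<1$,
$$2^m\le\sum_{s\le M}\binom ms q^s\le(q/z)^M(1+z)^m .$$
The two bounds follow with $z=1/2$ and $z=1/\log q$. ■

**Definition.** For a set $V\subseteq\mathcal F^k$ of tuples $f=(f_1,\dots,f_k)$, let
$$V_{x,y,i}=\{f\in V: f_i(x)=\max_j f_j(x)=y\}.$$
An *indexed tree* for $V$ is a complete binary tree in which each inner node $\nu$ carries a point $x_\nu$. Its outgoing edges carry labels $\langle y,i\rangle$ and $\langle y',j\rangle$ with $y\ne y'$. We call $i$ and $j$ the *indices* of $\nu$; they may be equal.

The root is assigned the set $V$. If $\nu$ is assigned $V_\nu$, then the child reached by $\langle y,i\rangle$ is assigned $(V_\nu)_{x_\nu,y,i}$. All these sets are required to be nonempty. Let $M(V)$ be the supremum of the depths of such trees, and let $M(k)=M(\mathcal F^k)$.

**LEMMA 3** *If $M(k)$ is finite, then a learner with $k$ hints learns $\mathcal F_k^{\max}$ from at most $M(k)$ counterexamples.*

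**Proof:** We use the optimal strategy of Littlestone (1988). The helper fixes a tuple whose maximum is the target. With each counterexample it names an index at which the maximum is attained. The learner keeps the set $V$ of tuples that are consistent with all counterexamples and hints.

For a given $x$, all pairs $\langle y,i\rangle$ with $V_{x,y,i}\neq\emptyset$ and $M(V_{x,y,i})=M(V)$ have the same $y$. Otherwise we could join two trees of depth $M(V)$ under a new root. The learner predicts this $y$ if it exists, and any value if it does not. Then every counterexample decreases $M(V)$. ■

**LEMMA 4** *Fix an indexed tree for $\mathcal F^k$ and a nonempty $S\subseteq[k]$ with $L(|S|)<\infty$. At each node whose indices both lie in $S$, one can designate one outgoing edge as the $S$-edge, in such a way that no path contains more than $L(|S|)$ $S$-edges.*

**Proof:** Let $\mathcal G_\nu=\{\max_{l\in S}f_l:f\in V_\nu\}$. The number $\text{LC-ARB}(\mathcal G_\nu)$ lies between $0$ and $L(|S|)$, and it does not increase along a path.

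Let the edges at $\nu$ have labels $\langle y,i\rangle$ and $\langle y',j\rangle$ with $i,j\in S$. The classes at the two children consist of members of $\mathcal G_\nu$ whose value at $x_\nu$ is $y$ and $y'$, respectively. By Lemma 1, one of the two edges decreases $\text{LC-ARB}(\mathcal G_\nu)$. We designate this edge. ■

## 3. Learning the Maximum of $k$ Functions

### 3.1. Arbitrary maxima

**THEOREM 1** *If $L(2)$ is finite, then for all $k\ge2$,*
$$L(k)\le2.41\binom k2L(2)\log(2k).$$
*Moreover $L(k)\le(\frac12+o(1))\,L(2)\,k^2\log k$, where the term $o(1)$ depends only on $k$.*

**Proof:** Take an indexed tree for $\mathcal F^k$. Starting at the root, choose at each node a two-element set $S$ that contains its indices, and follow the $S$-edge. By Lemma 4, each $S$ is chosen at most $L(2)$ times. Hence $M(k)\le\binom k2L(2)$. Now apply Lemmas 3 and 2. ■

### 3.2. Piecewise maxima

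Let $X$ be linearly ordered as well. The class $\mathcal F_k^{\rm pmax}$ consists of those $T=\max(f_1,\dots,f_k)$ for which $X$ can be partitioned into intervals $I_1,\dots,I_k$ with $T=f_i$ on $I_i$. Here only pairs of neighbouring pieces matter. The neighbours change as pieces are discovered, but only linearly many pairs ever arise.

**THEOREM 2** $\text{LC-ARB}(\mathcal F_k^{\rm pmax})\le5k\,(2L(2)+1)$.

**Proof:** The helper fixes a representation of the target. Call the point of a counterexample an *anchor* if it is the first one in its interval $I_i$. The hint says whether the point is an anchor, so $q=2$.

The anchors cut the rest of $X$ into *cells*. On anchors the learner predicts the known value. For each cell it starts a new copy of an optimal algorithm for $\mathcal F_2^{\max}$, and it uses the hypothesis of this copy on the cell. A new anchor replaces one cell by two new cells. Any other counterexample is passed to the copy for its cell.

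Let $x\in I_i$ be a counterexample that is not an anchor. No anchor lies strictly between $x$ and the anchor of $I_i$. Hence the latter is an endpoint of the cell of $x$.

Thus, if a cell is bounded by the anchors of $I_i$ and $I_j$, all counterexamples passed to its copy agree with $\max(f_i,f_j)$. For a cell with only one bounding anchor, take $i=j$. The initial cell receives no such counterexample, and at most $2k$ further cells are created. So there are at most $k+2kL(2)$ counterexamples, and Lemma 2 applies. ■

**Remark.** A $d$-defined class has $L(2)=O(d)$, so Theorem 2 contains the mistake bound $O(dk)$ of Auer et al. Their lower bound $\Omega(dk)$ for polynomials of degree $d$ shows that Theorem 2 is optimal up to a constant factor.

## 4. A Gap below Quadratic Growth

The proof of Theorem 1 charges every pair of functions. We now show that if nearly quadratically many pairs are really needed, then this is visible for every small number of functions.

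**THEOREM 3** *Let $2\le a\le b$ and assume that $L(a+b)<ab$. Then $L(k)=O(k^{2-1/b}\log^2k)$.*

The idea is to follow a random path in an indexed tree and to record the pairs of indices on it. If the path is long, this graph contains many complete bipartite graphs $K_{a,b}$, by the counting argument of Kővári, Sós and Turán (1954). For a copy with vertex set $S$, one expects the path to take the $S$-edge at all $ab$ corresponding nodes with probability $2^{-ab}$. Lemma 4 forbids this event.

The difficulty is that the graph itself depends on the random choices. We therefore prove a deviation bound that holds simultaneously for all ways in which the graph may develop.

**Proof of Theorem 3:** Put $t=a+b$ and let $k$ be large. Since $L(2)\le L(t)<\infty$, the number $M(k)$ is finite. Fix an indexed tree of this depth, and fix $S$-edges for all nonempty $S$ with $|S|\le t$.

**Step 1: A random path.** Call a node *fresh* if its indices are different and no ancestor has the same set of indices. At a fresh node we choose the outgoing edge by a fair coin. At any other node, with indices $i$ and $j$, we follow the $\{i,j\}$-edge.

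Let $G$ be the graph on $[k]$ whose edges are the index sets of the fresh nodes on the path, and let $e(G)$ be its number of edges. By Lemma 4,
$$M(k)\le(1+L(2))\,e(G)+kL(1).\tag{4.1}$$

Let $A$ and $B$ be disjoint sets of sizes $a$ and $b$. Consider an injection $\phi:A\cup B\to[k]$ with image $S$, and a pair $u=(\alpha,\beta)\in A\times B$ that $\phi$ maps to an edge of $G$. This edge comes from a unique fresh node on the path. Set $\chi(\phi,u)=1$ if the path takes the $S$-edge there, and $\chi(\phi,u)=-1$ otherwise. Let
$$W(\phi,u)=\prod_{u'}(1+\chi(\phi,u')),$$
where $u'$ runs over the pairs in $A\times B$ that $\phi$ maps to index sets of earlier fresh nodes.

Call $\phi$ a *copy* if it maps all of $A\times B$ to edges of $G$. For a copy, Lemma 4 and $L(t)<ab$ give $\prod_u(1+\chi(\phi,u))=0$. Expanding this product one factor at a time, in the order of the path, yields
$$-\sum_{u\in A\times B}\chi(\phi,u)\,W(\phi,u)=1.\tag{4.2}$$

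**Step 2: A uniform deviation bound.** Consider a tuple $\tau=(u,\psi,P,Q)$, where

- $u=(\alpha,\beta)\in A\times B$,
- $\psi$ is an injection of $(A\cup B)\setminus\{\alpha,\beta\}$ into $[k]$, and
- $P$ and $Q$ are subsets of $[k]$ that avoid the image of $\psi$.

Let $E(\tau)$ be the number of $(i,j)\in P\times Q$ such that $\{i,j\}$ is an edge of $G$. Let $Z(\tau)$ be the sum of $-\chi(\phi,u)W(\phi,u)$ over these $(i,j)$, where $\phi$ extends $\psi$ by $\alpha\mapsto i$ and $\beta\mapsto j$.

Fix $\tau$. A fresh node $\nu$ on the path contributes some $n_\nu\le2$ to $E(\tau)$ and some $\pm c_\nu$ to $Z(\tau)$. The numbers $n_\nu$ and $c_\nu$ are determined by $\nu$, the sign is given by the coin, and $|c_\nu|\le n_\nu2^{ab-1}$. For $\theta=1/(2ab\,4^{ab})$ we have
$$\cosh(\theta c_\nu)\le e^{\theta^2c_\nu^2/2}\le e^{\theta n_\nu/(2ab)}.$$
Taking conditional expectations node by node shows that $\exp(\theta(Z(\tau)-E(\tau)/(2ab)))$ has expectation at most $1$. By Markov's inequality,
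$$Z(\tau)\le\frac{E(\tau)}{2ab}+\frac{(|P|+|Q|+t)\ln k}{\theta}\tag{4.3}$$
fails with probability at most $k^{-|P|-|Q|-t}$. The sum of these probabilities over all $\tau$ is at most
$$ab\,k^{t-2}\,k^{-t}(1+1/k)^{2k}<1.$$
From now on we fix a path on which (4.3) holds for all $\tau$.

**Step 3: There are few copies.** Let $n$ be the number of copies. Let $h(r,s)$ be the number of homomorphisms from $K_{r,s}$ to $G$, and put
$$H=h(a,b-1)+h(a-1,b)+h(a-1,b-1).$$

Take any $u=(\alpha,\beta)$ and any $\psi$ that maps all of $(A\setminus\{\alpha\})\times(B\setminus\{\beta\})$ to edges. Let $P$ and $Q$ consist of the common neighbours of $\psi(B\setminus\{\beta\})$ and of $\psi(A\setminus\{\alpha\})$, respectively, outside the image of $\psi$. Then the pairs counted by $E(\tau)$ correspond exactly to the copies that extend $\psi$.

Sum (4.3) over these $\tau$. We have $\sum E(\tau)=abn$, and $\sum Z(\tau)=n$ by (4.2). For each $u$, the sum of $|P|+|Q|+1$ over all $\psi$ is at most $H$. Therefore
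$$n\le n/2+abt\,\theta^{-1}H\ln k.$$
Since $G$ has no loops, a homomorphism that is not injective identifies two vertices on the same side. Hence $h(a,b)\le n+t^2H$. For a constant $C$ depending only on $a$ and $b$, we obtain
$$h(a,b)\le CH\ln k.\tag{4.4}$$

**Step 4: The graph is sparse.** Let $p=2e(G)/k^2$. For $w\in[k]^r$, let $\Gamma(w)$ be the number of common neighbours of the entries of $w$. Then $h(r,s)=\sum_w\Gamma(w)^s$. By convexity, the average of $\Gamma$ is $k^{-r}\sum_v\deg(v)^r\ge p^rk$. Chebyshev's sum inequality gives
$$h(r,s)\ge p^rk\,h(r,s-1),$$
and symmetrically $h(r,s)\ge p^sk\,h(r-1,s)$.

If $p^bk\ge1$, then $H>0$, and each of the three terms of $H$ is at most $h(a,b)/(p^bk)$. By (4.4), $p^bk\le3C\ln k$. So in any case $e(G)=O(k^{2-1/b}\log k)$. The theorem follows from (4.1) and Lemmas 3 and 2. ■

**THEOREM 4** *For every nonempty class $\mathcal F$, exactly one of the following holds.*

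(a) *$L$ is bounded.*

(b) *$L(k)\ge k$ for all $k$, and $L(k)=O(k^{2-\varepsilon})$ for some $\varepsilon>0$.*

(c) *$L(k)\ge\lfloor k^2/4\rfloor$ for all $k$, and $L(k)\le(\frac12+o(1))L(2)k^2\log k$ with $L(2)<\infty$.*

(d) *$L(k)=\infty$ for all $k\ge2$.*

**Proof:** The cases exclude each other. If $L(2)=\infty$ we are in case (d), so let $L(2)$ be finite.

Assume that $L(k)<k$ for some $k$. If $L(j)>L(k)$ for some $j$, then $\mathcal F_j^{\max}$ has an adversary tree of depth $L(k)+1\le k$. To realize a path of this tree, it suffices to keep one maximizing function for each node. So this is also an adversary tree for $\mathcal F_k^{\max}$, a contradiction. Thus (a) holds.

Now assume that $L(k)\ge k$ for all $k$. If $L(t)<\lfloor t^2/4\rfloor$ for some $t$, then $t\ge5$, and Theorem 3 with $a=\lfloor t/2\rfloor$ and $b=\lceil t/2\rceil$ gives (b). Otherwise (c) holds by Theorem 1. ■

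**Remark.** The constant functions are of type (a), and the example of Auer et al. mentioned in Section 1 is of type (d). The gap between (b) and (c) resembles the gap between $2^{n^{2-\varepsilon}}$ and $2^{(1/4+o(1))n^2}$ for the number of $n$-vertex graphs with a hereditary property (Alon, Balogh, Bollobás and Morris, 2011).

## 5. Classes with Prescribed Growth

In the following constructions each function $f$ has its own *code* $\kappa=\kappa(f)\in(0,1)$. Every value of $f$ is either an integer or has fractional part $\kappa(f)$. A counterexample with a non-integer value therefore identifies one of the functions in the maximum. We then call this function *known*.

Values that identify a function are a familiar source of examples (Auer et al., 1995; Daniely et al., 2015; Hanneke et al., 2023). Here the adversary hides such values under a second function, a *mask*. One mask can serve all the other functions, and this is the source of quadratic growth.

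We write $v\preceq\lambda$ if the string $v$ is a prefix of $\lambda$. All domains below are countable and can be identified with subsets of $\mathbb N$.

### 5.1. Classes from bipartite graphs

For a graph $G$, let $e_G(k)$ be the largest number of edges spanned by at most $k$ vertices.

**THEOREM 5** *For every countable bipartite graph $G$ there is a class of real-valued functions such that $e_G(k)\le L(k)\le e_G(k)+2k$ for all $k$.*

**Proof:** Let $R$ and $Q$ be the two sides of $G$, and identify $Q$ with a subset of $\mathbb N$. The domain is $R\times\{0,1\}^*$, and we call $\{r\}\times\{0,1\}^*$ *row $r$*.

For each $r\in R$ and each infinite binary sequence $\lambda$ with finitely many ones, the class contains a *path function* $f_{r,\lambda}$. It vanishes outside row $r$, and
$$f_{r,\lambda}(r,v)=\begin{cases}2&\text{if }v1\preceq\lambda,\\ \kappa&\text{if }v0\preceq\lambda,\\ 3+\kappa&\text{if }v\not\preceq\lambda.\end{cases}$$
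For each $q\in Q$ the class contains a mask $g_q$. We set $g_q(r,v)=1+\kappa(g_q)$ if $|v|=q$ and $r$ is adjacent to $q$, and $g_q(r,v)=0$ otherwise.

For the lower bound, let $R'\subseteq R$ and $Q'\subseteq Q$ span $e_G(k)$ edges, with $|R'|+|Q'|\le k$. We build an adversary tree by treating the rows $r\in R'$ one after another, starting in each with the empty string $v$. If $|v|$ is a neighbour of $r$ in $Q'$, we branch at $(r,v)$. The value $2$ continues with $v1$, and the value $1+\kappa(g_{|v|})$ continues with $v0$. At all other lengths we continue with $v0$ without branching.

This tree has depth $e_G(k)$. Each leaf determines sequences $\lambda_r$. It is realized by the maximum of the $f_{r,\lambda_r}$ with $r\in R'$ and the $g_q$ with $q\in Q'$.

For the upper bound, call a row *active* once it has received a counterexample with value $2$. The learner predicts the correct value at all earlier counterexamples. At other points it predicts $2$ if the row is active and has no known path function. Otherwise it predicts the maximum of the known functions, or $0$ if there are none.

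At most $k$ counterexamples make a new function known. Let $(r,v)$ be any other counterexample.

*Case 1: $T(r,v)\ne2$.* Then $T(r,v)$ is the maximum of the known functions, or $0$ if there are none. So row $r$ is active and has no known path function. The target contains some $f_{r,\lambda}$, which is positive on the row. Hence $T(r,v)$ is the value of the mask $g_{|v|}$, the vertices $r$ and $|v|$ are adjacent, and $v\preceq\lambda$.

Thus the point $(r,v)$ is determined by an edge between a row and a mask of the target. This case occurs at most $e_G(k)$ times.

*Case 2: $T(r,v)=2$.* Assume that row $r$ is already active. Then it has a known path function $f_{r,\lambda'}$ with value less than $2$ at this point, so $v0\preceq\lambda'$. Another path $\lambda$ of the target in this row satisfies $v1\preceq\lambda$. Since no value exceeds $2$, all paths of the target in this row begin with $v$. Hence $v$ is their longest common prefix.

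So Case 2 occurs at most once in a row with one path function, and at most twice in a row with several. Altogether it occurs at most $k$ times. ■

**COROLLARY 1** *There is a class with $L(k)=k^2/4+O(k)$. For every real $\alpha\in[1,2]$ there is a class with $L(k)=\Theta(k^\alpha)$.*

**Proof:** The infinite complete bipartite graph gives the first claim and the case $\alpha=2$.

Let $\alpha<2$ and $c=11/(2-\alpha)$. Choose a random bipartite graph with $n$ vertices on each side and edge probability $n^{\alpha-2}$. For $j\le2n$ and $m=\lceil cj^\alpha\rceil$, the probability that some $j$ vertices span at least $m$ edges is at most
$$\Big(\frac{2en}j\Big)^j\Big(\frac{ej^2n^{\alpha-2}}m\Big)^m\le\Big(\frac{2en}j\Big)^j\Big(\frac12\Big(\frac j{2n}\Big)^{2-\alpha}\Big)^{cj}\le4^{-j}.$$
The graph has at least $n^\alpha/2$ edges with probability tending to $1$. So for every large $n$ there is such a graph with at least $n^\alpha/2$ edges in which any $j$ vertices span at most $cj^\alpha$ edges.

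Since $j^\alpha$ is superadditive, the disjoint union $G$ of these graphs has $e_G(k)=\Theta(k^\alpha)$. Now apply Theorem 5. ■

### 5.2. Classes of maximal growth

**THEOREM 6** *For every $\delta>0$ there is a class $\mathcal F\subseteq\mathbb R^{\mathbb N}$ with $0<L(2)<\infty$ such that, for all sufficiently large $k$,*
$$L(k)\ge(\tfrac12-\delta)\,L(2)\,k^2\log k.$$

Under each mask we will hide a hard instance of learning a union of concepts. Eisenstat and Angluin (2007) used random sets to show that $k$-fold unions can increase the VC-dimension by a factor of order $k\log k$. We also use random sets. We need the exact constant, a mistake bound for single sets, and covers of bounded multiplicity. Sets are identified with their indicator functions.

**LEMMA 5** *For every integer $d\ge6$ there is an integer $\mu$ with the following property. For all large $k$ there are an $N\ge(d-5)k\log k$ and a family $\mathcal C$ of subsets of $[N]$ with $\emptyset\in\mathcal C$ such that*

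(i) *$\text{LC-ARB}(\mathcal C)\le d+1+\log(d+1)$, and*

(ii) *every subset of $[N]$ is a union of $k-1$ members of $\mathcal C$, with no point in more than $\mu$ of them.*

**Proof:** Put
$$n=\lfloor(d-4)(k-1)\log k\rfloor,\qquad N=n-\lceil n/d\rceil,\qquad W=\lceil2d^3\ln k\rceil.$$
Choose $k^d$ subsets of $[n]$ independently. Each consists of the first $w$ elements of a random ordering of $[n]$, where $w$ is uniform in $[W]$. We claim that the following two properties hold with probability tending to $1$ as $k\to\infty$.

(P1) No $d+1$ points are contained in $d+2$ of the sets.

(P2) Let $U,Z\subseteq[n]$ be disjoint with $|Z|\ge n/d$, and let $1\le a\le|U|$. If
$$\rho(a):=\binom{|U|}a\Big/\binom{|U|+|Z|}a\ge k^{2-d},$$
then one of the sets avoids $Z$ and has exactly $a$ points in $U$.

Since $W/n=O(1/k)$, property (P1) fails with probability at most
$$n^{d+1}\big(k^d(W/n)^{d+1}\big)^{d+2}=O(n^{d+1}k^{-d-2})=o(1).$$

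For (P2), note that $\rho(a)\le(1-1/d)^a$, so that $a\le d^2\ln k$. In a random ordering, the first $a$ elements of $U\cup Z$ all belong to $U$ with probability $\rho(a)$. This event is independent of the set of positions occupied by $U\cup Z$. The $a$-th of these positions has expectation $a(n+1)/(|U\cup Z|+1)\le ad$. So it is at most $W$ with probability at least $1/2$, and in that case $w$ equals it with probability $1/W$.

Thus each set is suitable with probability at least $k^{2-d}/(2W)$. Hence (P2) fails with probability at most $n3^ne^{-k^2/(2W)}=o(1)$.

Fix sets with both properties. Let $\mathcal C$ consist of $\emptyset$ and their intersections with $[N]$. For (i), the learner proposes the set of previous counterexamples until it has $d+1$ of them. By (P1), at most $d+1$ candidates remain. Majority voting finds the target after at most $\log(d+1)$ further counterexamples.

For (ii), let $U$ be the given subset of $[N]$ and let $Z=[n]\setminus U$. We repeat the following step until $U$ is empty.

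1. Take the largest $a\le|U|$ with $\rho(a)\ge k^{2-d}$. It exists because $\rho(1)\ge1/n\ge k^{-2}$.
2. Select a set as in (P2), and remove its points from $U$.
3. Move into $Z$ every point of $[N]$ that has just been covered for the $\mu$-th time. For each such point, remove from $Z$ one point of $[n]\setminus[N]$.

In $k-1$ steps at most $kW/\mu$ exchanges are needed. This is at most $n/d$ for a suitable $\mu=\mu(d)$, so the exchanges are possible and $|Z|$ stays constant.

Each step multiplies $\binom{|U|+|Z|}{|U|}$ by $\rho(a)$. If the step does not empty $U$, then $\rho(a)\le n\rho(a+1)<k^{4-d}$. After $k-1$ such steps, the binomial coefficient would be less than $2^nk^{-(d-4)(k-1)}\le1$, which is impossible. So at most $k-1$ sets are selected. Their intersections with $[N]$, padded with copies of $\emptyset$, satisfy (ii). ■

**Proof of Theorem 6:** Fix $d\ge6$ and a positive integer $m$, and put $D=d+1+\log(d+1)$. For each large $k$ we define a class $\mathcal F^{(k)}$, using $N$, $\mathcal C$ and $\mu$ from Lemma 5.

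The domain consists of the binary strings $v$ with $|v|<mkN$. If $|v|+1=(s-1)N+z$ with $z\in[N]$, we say that $v$ has *stage* $s$ and *position* $z$. Let $j(s)\in[k]$ be congruent to $s$ modulo $k$.

A string $\lambda\in\{0,1\}^{mkN}$ consists of $mk$ blocks of length $N$, which we view as subsets of $[N]$. By Lemma 5 we can write block $s$ as a union of sets $C_1^s(\lambda),\dots,C_k^s(\lambda)\in\mathcal C$, with multiplicity at most $\mu$ and with $C_{j(s)}^s(\lambda)=\emptyset$. We let these sets depend only on $s$ and on block $s$. For $i\in[k]$, and for $v$ of stage $s$ and position $z$, define
$$f_{\lambda,i}(v)=\begin{cases}3+\kappa&\text{if }v\not\preceq\lambda,\\ 1&\text{if }v\preceq\lambda\text{ and }i=j(s),\\ 2&\text{if }v\preceq\lambda\text{ and }z\in C_i^s(\lambda),\\ \kappa&\text{otherwise.}\end{cases}$$
Let $\mathcal F^{(k)}$ consist of all $f_{\lambda,i}$. If $vb\preceq\lambda$ for a bit $b$, then $\max_if_{\lambda,i}(v)=1+b$. So the domain itself forms an adversary tree of depth $mkN$ for maxima of $k$ functions.

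We next learn a target $T=\max(f_{\lambda,i},f_{\lambda',i'})$ in two phases.

**Phase 1** lasts until the first counterexample with a non-integer value. Before that, each counterexample $v$ is a prefix of both $\lambda$ and $\lambda'$.

The learner keeps a set $J$, initially empty. In stages with $j(s)\notin J$ it predicts $2$. A counterexample with value $1$ in such a stage shows that $j(s)\in\{i,i'\}$, and the learner adds $j(s)$ to $J$. This happens at most twice.

There are at most $2m$ stages with $j(s)\in J$. In such a stage, an integer value $T(v)$ equals $2$ if and only if $z\in C_i^s(\lambda)\cup C_{i'}^s(\lambda')$. One of these two sets is empty, so their union belongs to $\mathcal C$. The learner runs a separate copy of the optimal algorithm for $\mathcal C$ in each of these stages. Phase 1 therefore takes at most $2mD+3$ counterexamples.

**Phase 2** begins when one function is known, say $g=f_{\lambda',i'}$. The learner switches to an optimal algorithm for $\{\max(f,g):f\in\mathcal F^{(k)}\}$. We bound the complexity of this class by describing a learner with hints.

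The helper fixes $f=f_{\lambda,i}$. The hypothesis is $\max(\tilde f,g)$, where $\tilde f$ takes values in $\{0,1,2\}$ and is initially $0$. A counterexample that shows a new code ends the process.

At any other counterexample $v$, the value $T(v)$ is an integer or equals $g(v)$. Hence $T(v)=\max(\lfloor f(v)\rfloor,g(v))$, and so $\tilde f(v)\ne\lfloor f(v)\rfloor$. Also $T(v)\le2$, since otherwise both $T(v)$ and the hypothesis would equal $g(v)$. Thus $v$ is a common prefix of $\lambda$ and $\lambda'$.

Let $s^*$ be the last stage that contains a common prefix. The blocks of $\lambda$ and $\lambda'$ before $s^*$ agree. So $\lfloor f\rfloor=\lfloor f_{\lambda',i}\rfloor$ on the common prefixes of earlier stages. We distinguish two kinds of counterexamples, and use different hint symbols for them.

- *The stage of $v$ is less than $s^*$.* The first time this happens we have $\tilde f(v)=0$, and therefore $f_{\lambda',i}(v)\ge1$. At most $\mu+1$ indices $l$ satisfy $f_{\lambda',l}(v)\ge1$, and the hint is the rank of $i$ among them. The learner sets $\tilde f=\lfloor f_{\lambda',i}\rfloor$ on the prefixes of $\lambda'$, except in stage $s^*$ if that stage is already known. No second counterexample of this kind can occur.

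- *The stage of $v$ is $s^*$.* The hint is $\lfloor f(v)\rfloor$. The first such counterexample reveals $s^*$ and whether $i=j(s^*)$. If $i=j(s^*)$, the learner sets $\tilde f=1$ on this stage. If not, $\lfloor f(v)\rfloor$ is $2$ for $z\in C_i^{s^*}(\lambda)$ and $0$ otherwise. The learner then lets the algorithm for $\mathcal C$ define $\tilde f$ on this stage, which costs at most $D$ further counterexamples.

This learner uses $\mu+4$ hints and at most $D+3$ counterexamples. By Lemma 2, Phase 2 costs at most $c_d=2.41(D+3)\log(2\mu+8)$. This number depends neither on $k$ nor on $m$.

Finally we combine the classes. Embed the domain of $\mathcal F^{(k)}$ in $\mathbb N$, extend its functions by $0$, and add the constant $4k$. Let $\mathcal F$ be the union of the resulting classes over all large $k$.

The maximum of two functions from different classes equals the one with the larger $k$. The first counterexample reveals this $k$. Hence
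$$1\le L(2)\le2mD+c_d+4,\qquad L(k)\ge m(d-5)k^2\log k\quad\text{for all large }k.$$
The theorem follows by choosing first $d$ and then $m$ sufficiently large. ■

## 6. Other Loss Functions

Now let a counterexample $\langle x,T(x)\rangle$ cost $\ell(h(x),T(x))$ instead of $1$. Following Auer et al., let $\text{LC-ARB}_\ell$ be the infimum over all learners of the worst-case total cost. They showed that binary adversary trees also suffice for $\ell(a,y)=|a-y|^p$. One might therefore expect two functions to decide learnability here as well. This is false, because the identity of the maximal function in many cheap rounds can depend on the outcomes of a few later, more expensive rounds.

**THEOREM 7** *Let $\ell(a,y)=|a-y|^p$ with $p>0$. For every $k\ge1$ there is a class $\mathcal F\subseteq[0,1]^{\mathbb N}$ such that $\text{LC-ARB}_\ell(\mathcal F_k^{\max})$ is finite and $\text{LC-ARB}_\ell(\mathcal F_{k+1}^{\max})$ is infinite.*

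**Proof:** Put $c=4^p$. For each $B\ge2$ we construct a class with finite domain and values in $(0,2^{-B})$. Its maxima of $k+1$ functions cost at least $2^{-p}B$, while its maxima of $k$ functions cost at most $(k+5)c$. This suffices: extend the functions by $0$, add $2^{-B}$, and take the union over $B$. The first counterexample reveals $B$ at a cost of at most $1$.

Choose an integer $R$ with $(k/(k+1))^R<1/B$. We choose lengths $n_B\le n_{B-1}\le\dots\le n_1$ in this order. Write
$$m_s=n_{s+1}+\dots+n_B,\qquad\gamma_s=n_s^{-1/p},\qquad N_s=((k+1)2^{m_s})^k.$$
We require that $n_s$ be a multiple of $B(k+1)^{2^{m_s}}$, that $n_s\ge BN_s$, that $n_s\ge1+\log(kR)$, and that $4\gamma_s\le2^{-B}$.

The domain consists of the binary strings of length less than $n=n_1+\dots+n_B$. Divide the lengths $0,\dots,n-1$ into consecutive blocks of sizes $n_1,\dots,n_B$. To each length $t$ in block $s$, assign a map $\omega_t:\{0,1\}^{m_s}\to[k+1]$, using all such maps equally often.

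For $\lambda\in\{0,1\}^n$, the *tail* $\lambda^{>s}$ consists of the last $m_s$ bits. For $i\in[k+1]$ and $|v|$ in block $s$, let
$$f_{\lambda,i}(v)=\gamma_s\cdot\begin{cases}3+\kappa&\text{if }v\not\preceq\lambda,\\ 1+b&\text{if }vb\preceq\lambda\text{ for a bit }b\text{ and }\omega_{|v|}(\lambda^{>s})=i,\\ \kappa&\text{otherwise.}\end{cases}$$
If $vb\preceq\lambda$, then $\max_if_{\lambda,i}(v)=\gamma_s(1+b)$. So with $k+1$ functions the adversary forces a cost of $(\gamma_s/2)^p$ at every length in block $s$. This is $2^{-p}B$ in total.

Now let $T=\max_{a\le k}f_{\lambda_a,i_a}$, and let $\pi$ be the longest common prefix of $\lambda_1,\dots,\lambda_k$. The learner remembers all counterexamples. In block $s$ it predicts values in $[0,4\gamma_s]$, so a counterexample there costs at most $c/n_s$. The counterexamples that show a new code cost at most $kc$ together. We bound the cost of the others.

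**Before the first code appears.** Each counterexample has the form $\langle v,\gamma_s(1+b)\rangle$ with $v\preceq\pi$, and $vb\preceq\pi$ unless $v=\pi$. At proper prefixes of the longest counterexample so far, the learner predicts according to the next bit of that counterexample. Hence the lengths of the counterexamples increase strictly. Until some block $s$ has received $n_s/B$ counterexamples, the total cost is at most $c$.

Suppose that this happens for block $s$. Call a tuple $(\sigma_a,j_a)_{a\le k}$ of tails and indices *feasible* if each of these $n_s/B$ lengths $t$ satisfies $\omega_t(\sigma_a)=j_a$ for some $a$. The tuple of the target is feasible.

For a fixed tuple, a random length $t$ in block $s$ satisfies this condition with probability at most $k/(k+1)$. For tuples with disjoint sets of tails these events are independent. So a maximal family of feasible tuples with disjoint sets of tails has fewer than $R$ members. Its tails form a list of at most $kR$ strings that contains some $\lambda_a^{>s}$.

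The remaining counterexamples in block $s$ cost at most $c$. At a new string $v$ in a later block, the learner predicts the next bit by majority vote among the listed tails that agree with $v$. The number of agreeing tails stays positive, and it is at least halved from one counterexample to the next. Hence there are at most $1+\log(kR)$ such counterexamples, and they also cost at most $c$.

**After the first code appears.** Now one of the paths, say $\lambda_1$, is known. Let $b(v)$ be the bit that follows $v$ in $\lambda_1$, or $0$ if $v\not\preceq\lambda_1$. Let $g$ be the maximum of the known functions.

If $v\ne\pi$ lies in block $s$ and $T(v)$ shows no new code, then
$$T(v)=\begin{cases}\max\big(g(v),\gamma_s(1+b(v))\big)&\text{if }\omega_{|v|}(\lambda_a^{>s})=i_a\text{ for some }a,\\ g(v)&\text{otherwise.}\end{cases}$$
Indeed, for a proper prefix of $\pi$ this follows from the definition, and for $v\not\preceq\pi$ we have $T(v)=g(v)>3\gamma_s$.

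In block $s$ the learner predicts by this formula, using one of the $N_s$ tuples of tails and indices in place of the true one. After each counterexample in this block that shows no new code, it moves on to the next tuple in cyclic order. The true tuple can be abandoned only once, at $v=\pi$. So block $s$ receives at most $2N_s$ such counterexamples, and over all blocks they cost at most $2c$.

The total cost is at most $(k+5)c$, as required. ■

## 7. Conclusion

We have shown that all finite maxima of functions from a class are learnable exactly when the maxima of two functions are. The price of passing from two functions to $k$ is at most a factor $(\frac12+o(1))k^2\log k$, and this bound is sharp. Apart from the bounded and the unlearnable classes, there are two types. For one, the mistake bound lies between $k$ and $O(k^{2-\varepsilon})$. For the other, it lies between $\lfloor k^2/4\rfloor$ and $O(k^2\log k)$.

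Our classes of quadratic growth were built for this purpose. We do not know whether such growth can occur for a semialgebraic family with finitely many real parameters. It also remains open to determine the best exponent in Theorem 3.
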